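# Equi-normalization with Weight Decay Can Make a Single Neuron Chaotic

Claude

*Autonomous unpublished manuscript*

## Abstract

Equi-normalization (ENorm) rescales the neurons of a ReLU network to minimize a weighted $\ell_p$ norm of the weights, without changing the function. It converges when run alone, but it is used after every step of SGD with weight decay. We ask whether this combination settles down in the limit of small learning rates. If $p=2$ and each hidden bias is decayed at one specific rate, there is a Lyapunov function, for all widths and depths. For networks of width one with at most a first-layer bias, every other setting is universal. Any smooth flow without fixed points on a compact manifold occurs exactly, up to a constant change of speed, on a locally attracting invariant manifold. The loss is the square loss, the inputs are Gaussian of suitable dimension, and only the target function is designed. The resulting oscillations persist for mini-batch SGD with momentum, on large samples and at all small enough learning rates.

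## 1 Introduction

The incoming weights of a ReLU neuron can be multiplied by a positive factor, and its outgoing weights divided by it, with no effect on the network function. Stock et al. (2019) use this freedom in ENorm, which seeks the rescaling of least $\ell_p$ norm, optionally with a different coefficient for each layer. They prove that it converges to a unique representative. They then train by alternating one ENorm cycle with one step of SGD with weight decay.

Each half of this procedure is a descent method. A small gradient step decreases the regularized loss. An ENorm cycle keeps the loss fixed and decreases a norm. One would expect the alternation to minimize the loss plus some regularizer, perhaps a compromise between the two norms.

In this paper, we show that this expectation is right for one family of hyperparameters. Outside this family, even a single neuron can cycle forever, or make three of its predictions follow the Lorenz equations. This includes $p=2$ with equal layer coefficients, when weight decay is applied to the bias as well as to the weights. The effect is present in continuous time, so it is not caused by large steps or by noise.

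Our negative results are worst-case statements. They concern networks of width one, specially constructed targets and an open set of initializations.

Our contributions are the following.

- We identify the *compatible* settings and give their Lyapunov function, for fully connected networks of any size. In these settings, layer coefficients leave the regularizer unchanged and only weaken the weight decay (Theorem 1).
- We prove that, for width one and at most a first-layer bias, every incompatible setting realizes every smooth compact flow without fixed points as a local attractor (Theorem 2). The input dimension is explicit.
- We show that the discrete algorithm, with mini-batches, momentum and one ENorm cycle per step, keeps following these flows for large samples and small learning rates (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 treat the compatible and incompatible settings, and Section 5 treats SGD. The proofs are in Appendix A.

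## 2 Related work

**Balancing weights.** The convergence of rescaling at a fixed function is well understood (Stock et al., 2019; Saul, 2023; Alexos et al., 2025; Leroy et al., 2026). Alexos et al. also interleave $\ell_1$ or $\ell_2$ balancing with SGD experimentally. Saul designs modified flows that keep a network balanced. Other criteria for moving along a rescaling class are proposed by Zhao et al. (2022) and Lebeurrier et al. (2026).

**Training dynamics.** Without biases, gradient flow preserves $\ell_2$ balance, with or without weight decay (Du et al., 2018; Kunin et al., 2021). This is the case of Theorem 1 with equal layer coefficients and no bias. That a choice of representative acts as a preconditioner on the end-to-end weights is also known (Arora et al., 2018; Lebeurrier et al., 2026), and we use it in Section 4.1. Loshchilov & Hutter (2019) observe that weight decay and $\ell_2$ regularization differ under preconditioning. Periodic or chaotic training has been described at finite learning rates (Kong & Tao, 2020; Lobacheva et al., 2021).

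**Universal dynamics.** Smale (1976) shows that competing species can follow arbitrary dynamics on an attracting simplex. Tao (2017) shows that a compact flow without fixed points embeds in a potential well if and only if it has a so-called strongly adapted 1-form. Some flows have none. We borrow his method of turning a 1-form into a Riemannian metric, applying the Nash embedding theorem and then extending a potential.

**Positioning.** We know of no earlier analysis of the long-time behavior of ENorm with weight decay beyond the balance-preserving case above. In contrast with Tao's theorem, no further condition on the flow is needed, and the embedded copy attracts nearby solutions. We also have less freedom: the algorithm fixes the metric and the non-gradient force, and the target only contributes a homogeneous potential. The main new step is to find a contact form in these fixed data and to show that it can drive any flow.

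## 3 The Equi-normalization flow

### 3.1 Notation and definitions

A network with $q\ge2$ layers is given by $y_0=x$,
$$y_k=\sigma(y_{k-1}W_k+b_k)\quad(1\le k<q),\qquad f_\theta(x)=y_{q-1}W_q,$$
where $\sigma$ is the ReLU. Each hidden layer may or may not have a bias.

A *rescaling* replaces $W_k$ by $D_{k-1}^{-1}W_kD_k$ and $b_k$ by $b_kD_k$, where the $D_k$ are positive diagonal matrices and $D_0,D_q$ are identities. The tangent space $T_\theta$ to the rescaling class of $\theta$ consists of the vectors
$$S\cdot\theta=(W_kS_k-S_{k-1}W_k,\;b_kS_k)_k,\qquad S_k\text{ diagonal},\quad S_0=0,\ S_q=0 .$$

Fix $0<p<\infty$ and layer coefficients $c_1,\dots,c_q>0$, with arithmetic mean $\bar c$. ENorm minimizes $\sum_kc_k\|W_k\|_p^p$ over the rescaling class, where norms are entrywise. As in Stock et al. (2019), the biases are rescaled but do not enter this norm.

**Definition 1.** The parameter $\theta$ is *balanced* if, for every neuron $i$ of every hidden layer $k$,
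$$c_k\|W_k[:,i]\|_p^p=c_{k+1}\|W_{k+1}[i,:]\|_p^p>0. \tag{1}$$

These are the optimality conditions of the minimization. One *ENorm cycle* rescales the hidden layers $k=1,\dots,q-1$ in turn, so that (1) holds at the current layer.

Let $L$ be a loss that depends only on $f_\theta$. We decay the weights at rate $\lambda>0$ and the bias $b_k$ at rate $\lambda\beta_k$, with $\beta_k\in\mathbb R$. The usual choices are $\beta_k=1$ and $\beta_k=0$. The decay term is thus $\lambda\nabla R$, where
$$R(\theta)=\tfrac12\sum_k\|W_k\|_2^2+\tfrac12\sum_k\beta_k\|b_k\|_2^2 .$$

**Definition 2.** A solution of the *ENorm flow* is a $C^1$ curve of balanced parameters such that
$$\dot\theta+\nabla L(\theta)+\lambda\nabla R(\theta)\in T_\theta. \tag{2}$$

In words, the network follows the gradient and is continuously rescaled to stay balanced. This is the continuous-time model of training with ENorm. Section 5 returns to the discrete algorithm.

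**Definition 3.** The setting is *compatible* if $p=2$ and every hidden layer $k$ that has a bias satisfies
$$\beta_k=\beta_k^*:=\sum_{j\le k}\left(1-c_j/\bar c\right).$$

### 3.2 Descent in compatible settings

**Theorem 1.** *Consider a compatible setting, and assume that $L$ is $C^1$ near the parameters under consideration. Let*
$$\mathcal E(\theta)=L(\theta)+\frac{\lambda}{2\bar c}\sum_kc_k\|W_k\|_2^2 .$$

1. ***Descent.*** *Along the ENorm flow, $\frac{d}{dt}\mathcal E=-\|\nabla\mathcal E\|^2$. Every periodic solution is constant.*
2. ***Stationarity.*** *If a solution stays in a compact set of balanced parameters for all $t\ge0$, then $\nabla\mathcal E\to0$ and $\dot\theta\to0$.*
3. ***Effective weight decay.*** *For balanced $\theta$, with the minimum taken over its rescalings,*
$$\mathcal E(\theta)=L(\theta)+\frac{\lambda_{\rm eff}}2\min_{\tilde\theta}\sum_k\|\widetilde W_k\|_2^2,\qquad \lambda_{\rm eff}=\lambda\,\frac{(c_1\cdots c_q)^{1/q}}{\bar c}.$$

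The proof is in Appendix A.1.

### 3.3 Asymmetric scaling and biases

For $p=2$, the uniform setup of Stock et al. (2019) is $c_k=c^{2(q-k)}$. Without biases and for $c\neq1$, Theorem 1 gives
$$\lambda_{\rm eff}=\lambda\,\frac{q(c-c^{-1})}{c^q-c^{-q}}.$$
For $c=1.2$ and $q=20$, the weight decay is divided by about $5.2$.

With biases, compatibility is restrictive. The choice $\beta_k=1$ is never compatible, because $\beta_1^*<1$. If all hidden layers have biases, $\beta_k=0$ is compatible only when all $c_k$ are equal. The uniform setup with $c>1$ requires a negative decay on the biases.

## 4 Universality in incompatible settings

### 4.1 Thin networks

A network is *thin* if it has $d$ inputs, one neuron per hidden layer, one output, and no bias except possibly in the first layer. For $q=2$, it is a single ReLU neuron with an output weight.

We write $W_1=w$, $b_1=b$, $\beta_1=\beta$ and $W_k=a_k$ for $k\ge2$. We work in the open set where all weights are positive. There,
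$$f_\theta(x)=\sigma(v\cdot x+s),\qquad z=(v,s)=Z(\theta):=a\,(w,b),\qquad a=a_2\cdots a_q .$$
Without a bias, the coordinate $s$ is deleted and is read as $0$ in all formulas.

We use the square loss
$$L(\theta)=\tfrac12\mathbb E\,(f_\theta(x)-y^\star(x))^2,\qquad x\sim\mathcal N\big(0,\operatorname{Diag}(2,1,\dots,1)\big), \tag{3}$$
with a smooth, compactly supported target $y^\star$. Up to a constant, $L=\frac12Q(z)-G(z)$, where
$$Q(z)=\mathbb E\,\sigma(v\cdot x+s)^2,\qquad G(z)=\mathbb E\,y^\star(x)\,\sigma(v\cdot x+s).$$
These functions are positively homogeneous of degrees $2$ and $1$. They are smooth on $\Omega=\{z:v_i>0\text{ for all }i\}$, as one sees by integrating in $v\cdot x+s$ instead of the first coordinate of $x$.

**Reduced equation.** Balance means $a_k=(c_1/c_k)^{1/p}\|w\|_p$, so $Z$ is a diffeomorphism from the positive balanced parameters onto $\Omega$. Set
$$\kappa^{-2}=\sum_{k\ge2}(c_k/c_1)^{2/p},\qquad h=\kappa\|v\|_p,\qquad r=\|v\|_2,\qquad \rho=\|z\|_2 .$$
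At a balanced parameter, $a^2=C_0h^{2-2/q}$ for a constant $C_0>0$. The Jacobian $Z'$ satisfies
$$K:=Z'Z'^\top=a^2I+\Big(\sum_{k\geq2}a_k^{-2}\Big)zz^\top=a^2\Big(I+\frac{zz^\top}{h^2}\Big),\qquad K^{-1}=\frac1{a^2}\Big(I-\frac{zz^\top}{h^2+\rho^2}\Big). \tag{4}$$
Moreover, $\ker Z'=T_\theta$ and $Z'\nabla R=(qv,(q-1+\beta)s)$. Hence (2) is equivalent to
$$\dot z=F(z):=-K\big(\tfrac12\nabla Q-\nabla G+\lambda\omega\big),\qquad \omega=K^{-1}\big(qv,(q-1+\beta)s\big). \tag{5}$$
We identify the vector $\omega$ with the 1-form $\omega\cdot dz$. By (4),
$$\omega=\frac{\big(qh^2+(1-\beta)s^2\big)\,r\,dr+\big((q-1+\beta)h^2-(1-\beta)r^2\big)\,s\,ds}{a^2(h^2+\rho^2)}. \tag{6}$$

**Source of the oscillations.** Let $g$ be the Riemannian metric with matrix $K^{-1}$. Then $\dot L=-g(\dot z,\dot z)-\lambda\omega(\dot z)$. If $\omega$ is the differential of a function, that function is a regularizer. In the incompatible settings, we will see that $d\omega\ne0$. Weight decay can then do net work around a closed loop and compensate for the dissipation.

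### 4.2 Main result

**Theorem 2.** *Fix $q\ge2$, $\lambda>0$ and an incompatible setting for a thin network: either $p\ne2$, or $p=2$ and there is a bias with $\beta\ne1-c_1/\bar c$. Let $X$ be a smooth, nowhere vanishing vector field on a compact connected $n$-manifold $M$ without boundary. Let $\phi_1,\dots,\phi_l:M\to[0,1]$ be smooth, and set*
$$d=3+3l+3n(3n+11)/2 .$$
*There are a target $y^\star\in C_c^\infty(\mathbb R^d)$, a constant $\varepsilon>0$ and a smooth embedding $\iota$ of $M$ into the balanced parameters such that the following hold for the loss (3).*

1. ***Exact dynamics.*** *If $\dot m=X(m)$, then $t\mapsto\iota(m(\varepsilon t))$ solves the ENorm flow.*
2. ***Attraction.*** *Every solution that starts near $\iota(M)$ stays near it and approaches it exponentially fast.*
3. ***Prescribed predictions.*** *There are inputs $x_1,\dots,x_l$ of norm at most $\sqrt2$ such that $f_{\iota(m)}(x_j)=\phi_j(m)$ for all $m$ and $j$.*

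The proof is in Appendices A.2 and A.3. It splits the input weights into three groups. Three weights extract work from weight decay, $3l$ weights carry the predictions, and the others hold a Nash embedding of $M$ that dissipates exactly the work supplied.

### 4.3 Consequences

**A dichotomy.** Taking for $M$ a circle gives a stable limit cycle. Consider networks of a given depth without biases, or networks with one hidden layer and hidden biases. By Theorems 1 and 2, their ENorm flow is free of cycles for all widths, input dimensions and $C^1$ losses *if and only if* the setting is compatible.

**Chaos.** A vector field with zeros is handled by taking its product with a rotation of the circle. For instance, scale a trapping region of the Lorenz system into $[1/3,2/3]^3$ and extend the field to the torus $\mathbb T^3$. Take $M=\mathbb T^3\times\mathbb S^1$, with $\phi_1,\phi_2,\phi_3$ equal to the coordinates on that cube. On the corresponding part of $\iota(M)$, three predictions of a single neuron solve the Lorenz equations, up to an affine change of units.

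**Role of each ingredient.** Without ENorm, $L+\lambda R$ decreases. Without weight decay, $L$ decreases. For a thin network without bias, the inputs cannot be taken isotropic either: $\nabla Q$ and $\omega$ would both be parallel to $z$, and (5) would make $G(z/\rho)$ nondecreasing.

## 5 Training procedure: ENorm and SGD

We now consider Algorithm 2 of Stock et al. (2019) on a finite sample. Each epoch visits every example once, in batches of a fixed size and in any order. Let $\hat g_j$ be the average gradient of the square loss on batch $j$, plus $\lambda\nabla R(\theta_j)$. With learning rate $\eta$, momentum $\mu\in[0,1)$ and initial buffer $\pi_0=0$, step $j$ computes
$$\pi_j'=\mu\pi_j+\hat g_j,\qquad \theta_{j+1}=\mathcal D_j(\theta_j-\eta\pi_j'),\qquad \pi_{j+1}=\mathcal D_j^{-1}\pi_j' ,$$
where $\mathcal D_j$ is the rescaling performed by one ENorm cycle.

**Theorem 3.** *Take the objects constructed in Theorem 2, and fix $\mu\in[0,1)$ and $T,\delta>0$. There are $\delta_0>0$ and a neighborhood $U$ of $\iota(M)$ among balanced parameters with the following property.*

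*Draw $J$ i.i.d. examples with inputs as in (3) and square-integrable labels, whose conditional mean is within $\delta_0$ of $y^\star$ in $L^2$ of the input law. With probability tending to $1$ as $J\to\infty$, there is $\eta_0>0$, depending on the sample, such that the following holds for all $\eta<\eta_0$, all batch orders and all $\theta_0\in U$. Let $N=\lfloor(1-\mu)T/\eta\rfloor$. For every integer $k\ge0$, some integral curve $m$ of $X$ satisfies*
$$\Big\|\theta_{kN+i}-\iota\Big(m\Big(\frac{\varepsilon\eta i}{1-\mu}\Big)\Big)\Big\|\le\delta\qquad(0\le i\le N).$$

The proof is in Appendix A.4. As an example, let $M$ be a circle, let $\phi_1$ be onto $[0,1]$, and let $\varepsilon T$ exceed the period of $X$. For small $\delta$, the prediction at $x_1$ goes below $0.01$ and above $0.99$ infinitely often. This holds for an open set of targets in $L^2$. The labels may therefore come from a finite ReLU teacher network, with or without noise.

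**Limitations.** We do not estimate the size of the basin of attraction, and the speed $\varepsilon$ may be small. Theorem 2 does not cover wider networks, biases in later layers or an output bias. We make no claim that these oscillations occur on standard datasets.

## 6 Concluding remarks

In compatible settings, the ENorm flow descends the loss plus the usual $\ell_2$ regularizer, with a modified coefficient. In all other settings, on thin networks, it can reproduce any smooth compact flow without fixed points.

**Discussion.** Preserving the network function is not enough to make a rescaling rule harmless, because the rule changes how weight decay acts on that function. Definition 3 gives a simple remedy: use $p=2$ and decay the biases at the rates $\lambda\beta_k^*$. Whether large width suppresses the oscillations in the other settings remains open.

## Appendix A. Proofs

### A.1 Compatible settings

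We prove Theorem 1. Take $S_k=\beta_k^*I$, which is allowed because $\beta_0^*=\beta_q^*=0$. By compatibility,
$$\nabla L+\lambda\nabla R-\nabla\mathcal E=\lambda\big((1-c_k/\bar c)W_k,\ \beta_kb_k\big)_k=\lambda\,S\cdot\theta\in T_\theta .$$
So (2) reads $\dot\theta=-\nabla\mathcal E+S(t)\cdot\theta$ for some $S(t)$. The gradient $\nabla\mathcal E$ is orthogonal to $T_\theta$, by the invariance of $L$ and by (1). Hence $\frac d{dt}\mathcal E=-\|\nabla\mathcal E\|^2$.

Let $\langle\theta,\theta'\rangle_c=\sum_kc_k\langle W_k,W_k'\rangle$. Condition (1) says that $\langle S\cdot\theta,\theta\rangle_c=0$ for every fixed $S$. Differentiating in time gives $\langle S\cdot\theta,\dot\theta\rangle_c=0$. Choosing $S=S(t)$, we obtain
$$\|S(t)\cdot\theta\|_c\le\|\nabla\mathcal E\|_c .$$
Every hidden neuron has a nonzero incoming weight. By induction on the layers, $\|S\cdot\theta\|_c=0$ therefore forces $S=0$. It follows that $\|\dot\theta\|\le C\|\nabla\mathcal E\|$ on each compact set of balanced parameters.

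Along a periodic solution, $\nabla\mathcal E=0$, so $\dot\theta=0$. Along a solution that stays in such a compact set, $\|\nabla\mathcal E\|^2$ is integrable and uniformly continuous in time. It thus tends to $0$, and so does $\dot\theta$.

Finally, let $\hat c=(c_1\cdots c_q)^{1/q}$. The factors $(c_k/\hat c)^{1/2}$ have product $1$, so some rescaling multiplies each $W_k$ by its factor. Over a rescaling class, $\min\sum c_k\|W_k\|_2^2=\hat c\min\sum\|W_k\|_2^2$. A balanced parameter attains the left-hand minimum, by convexity in the logarithms of the rescaling coefficients. ∎

### A.2 Two lemmas

We use three classical results.

- **Darboux.** If a 1-form $\alpha$ on a 3-manifold satisfies $\alpha\wedge d\alpha\ne0$ at a point (it is a *contact form* there), then $\alpha=dt_1+t_2\,dt_3$ in some coordinates centered at that point.
- **Nash (1956, Theorem 2).** A smooth compact Riemannian $n$-manifold embeds smoothly and isometrically in any open cube of dimension $n'=n(3n+11)/2$.
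- **Cosine transform** (see Goodey & Weil, 1992). The operator sending $\psi$ to $v\mapsto\int_{\mathbb S^{d-1}}|v\cdot e|\,\psi(e)\,de$ is a bijection of the smooth even functions on $\mathbb S^{d-1}$.

We write $Xu$ for the derivative of a map $u$ along $X$. The first lemma shows that one contact form can do positive work along any flow. Its cross terms are inspired by those of hypocoercivity (Villani, 2009).

**Lemma 1.** *Let $\alpha$ be a contact form on a nonempty open set $\mathcal O\subset\mathbb R^3$. For $M$ and $X$ as in Theorem 2, there is a smooth map $u:M\to\mathcal O$ with $\alpha(Xu)>0$ everywhere.*

*Proof.* We first find a smooth function $B$ such that the functions $B_j=X^jB$, $1\le j\le n+1$, have no common zero. Near each point, $X$ is a coordinate vector field. So the linear map $B\mapsto(B_1(m),\dots,B_{n+1}(m))$ is onto for each $m$. By compactness, one finite-dimensional space $\mathcal V$ of functions makes it onto for all $m$. The pairs $(m,B)\in M\times\mathcal V$ where it vanishes form a manifold of dimension $\dim\mathcal V-1$. The projection of this manifold to $\mathcal V$ has measure zero, and we pick $B$ outside it.

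Let $M_j=\{B_1=\dots=B_j=0\}$. We claim that, for $j=n+1,\dots,1$, some smooth function $A$ on $M$ satisfies $XA>0$ on $M_j$. This is vacuous for $j=n+1$. Suppose that $A$ works for $j+1$. On $M_j$, for any constant $C$,
$$X(A+CB_jB_{j+1})=XA+CB_{j+1}^2 .$$
This is positive for large $C$, because $M_j$ is compact and $XA>0$ at its points where $B_{j+1}=0$. The claim follows.

Take $A$ for $j=1$. The same compactness argument gives $XA+CB_1^2>0$ on $M$ for large $C$. In Darboux coordinates, set $u=(\delta^2A,\ \delta CB_1,\ \delta B)$ with $\delta>0$ small. Then $\alpha(Xu)=\delta^2(XA+CB_1^2)>0$. ∎

The second lemma describes the freedom given by the target. For $x_0\in\mathbb R^d$, let $\Pi=\{z:v\cdot x_0+s=0\}$. Without a bias, we take $x_0=0$, and $\Pi$ is the whole space.

**Lemma 2.** *Let $\mathcal M\subset\Omega\cap\Pi$ be compact. Let $H$ be smooth and homogeneous of degree $1$ on an open cone containing $\mathcal M$. There is $y^\star\in C_c^\infty(\mathbb R^d)$ such that $G-H$ and its derivatives of order at most $2$ vanish on $\mathcal M$.*

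*Proof.* We treat the case with a bias. The other case only uses $j=0$ below.

Use the coordinates $(v,t)$, where $t=v\cdot x_0+s$. After multiplying $H$ by a homogeneous cutoff, we may assume that its support meets the unit sphere in a compact subset of $\Omega$. Let $H_j(v)=\partial_t^jH(v,0)$, which is homogeneous of degree $1-j$. The Gaussian density is smooth and positive, so we can divide by it and translate by $x_0$. It is therefore enough to find $\Psi\in C_c^\infty(\mathbb R^d)$ such that
$$\partial_t^j\Big|_{t=0}\int\Psi(x)\,\sigma(v\cdot x+t)\,dx=H_j(v)\qquad(j=0,1,2) \tag{7}$$
on the positive orthant.

For smooth $\psi$ on the sphere, let $\mathcal T\psi(v,t)=\int\psi(e)\,\sigma(v\cdot e+t)\,de$. This is smooth for $|t|<\|v\|_2$, as one sees by rotating $v$ onto an axis. Let $\mathcal T_j\psi=\partial_t^j\mathcal T\psi(\cdot,0)$. We claim that the range of $\mathcal T_j$ contains every smooth function of degree $1-j$ on the orthant whose support meets the sphere in a compact subset of the orthant.

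For even $\psi$, the operator $\mathcal T_0$ is half the cosine transform. Extending the given function evenly to the sphere settles $j=0$. Let $j\in\{1,2\}$, and let $\Phi$ be such a function of degree $1-j$. By induction, $v_i\Phi=\mathcal T_{j-1}\psi^{(i)}$ for some $\psi^{(i)}$. Writing $e_i$ for the $i$th coordinate of $e$, we have $\partial_{v_i}\mathcal T_{j-1}\psi=\mathcal T_j(e_i\psi)$. Euler's identity then gives
$$\mathcal T_j\Big(\sum_ie_i\psi^{(i)}\Big)=\sum_i\partial_{v_i}(v_i\Phi)=(d+1-j)\,\Phi ,$$
which proves the claim.

Choose $\psi_j$ with $\mathcal T_j\psi_j=H_j$. Choose $\chi_0,\chi_1,\chi_2\in C_c^\infty(0,\infty)$ with $\int\chi_i(\varrho)\varrho^{d-j}d\varrho=\delta_{ij}$ for $0\le i,j\le2$. In polar coordinates, set $\Psi(\varrho e)=\sum_i\chi_i(\varrho)\psi_i(e)$. The integral in (7) equals $\sum_i\int\chi_i(\varrho)\,\varrho^d\,\mathcal T\psi_i(v,t/\varrho)\,d\varrho$, so (7) holds. ∎

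### A.3 Universality

We prove Theorem 2. If $p\ne2$, let $x_0=0$, so that $\Pi=\{s=0\}$. If $p=2$, let $x_0=(0,-1,0,\dots,0)$, so that $\Pi=\{s=v_2\}$. We will embed $M$ in $\Omega\cap\Pi$. Define the 1-forms
$$\alpha=\tfrac12dQ+\lambda\big(d(\omega\cdot z)-\omega\big),\qquad \vartheta=g(z,\cdot)=\frac{h^2\rho\,d\rho}{a^2(h^2+\rho^2)},\qquad \varpi=\tfrac12dQ-\lambda\big(1-\tfrac2q\big)\omega .$$
None of them depends on the target.

**Step 1. A slice on which $\alpha$ is a contact form.**

There is a smooth unit-speed curve $\Gamma:I\to(0,\infty)^3$ with $\Gamma(0)=(1,2,3)$ along which both $\|\cdot\|_2$ and $\|\cdot\|_p$ are constant. For $p\ne2$, this holds because the gradients of the two norms at $(1,2,3)$ are independent. For $p=2$, take a short arc of a sphere.

The function $t\mapsto\Gamma'(0)\cdot\Gamma(t)$ vanishes at $0$ and has derivative $1$ there. Shrink the open interval $I$ so that this derivative stays positive. In particular, $\Gamma$ is an embedding.

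Consider the slice of $\Pi$ given by
$$v=(u,\Gamma(0),\dots,\Gamma(0)),\qquad u\in(0,\infty)^3,$$
with $l+n'$ copies of $\Gamma(0)$. Where $u_2\ne u_3$, the functions $(u_1,h,\rho)$ are local coordinates on it. Indeed, the maps $(u_2^p+u_3^p,\ u_2^2+u_3^2)$ for $p\neq2$ and $(u_2^2+u_3^2,\ 2u_2^2+u_3^2)$ for $p=2$ have nonzero Jacobians there. In both cases, $r$ and $s$ are functions of $(h,\rho)$.

On $\Pi$, formula (6) takes the form
$$\omega=C_1h^{2/q-1}dh+C_2\,\frac{h^{2/q}\rho}{h^2+\rho^2}\,d\rho,\qquad C_2\ne0. \tag{8}$$
For $p\neq2$, we have $s=0$ and $r=\rho$, so $C_1=0$ and $C_2=q/C_0$. For $p=2$, we have $h=\kappa r$ and $q\kappa^2/(1+\kappa^2)=c_1/\bar c$. Then (6) becomes
$$a^2\omega=(1-\beta)\,r\,dr+(1+\kappa^2)(\beta-\beta_1^*)\,\frac{r^2\rho\,d\rho}{h^2+\rho^2},$$
and $C_2\ne0$ by incompatibility.

By (8), $\omega$ and $\omega\cdot z$ involve only $(h,\rho)$. Moreover, $d\omega$ is a nonzero multiple of $dh\wedge d\rho$ wherever $\rho^2\ne(q-1)h^2$.

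On the other hand, $v\cdot x$ is a centered Gaussian of variance $r^2+u_1^2$. At fixed $s$, the derivative of $Q$ with respect to this variance is $\mathbb P(v\cdot x+s>0)>0$. So $\partial Q/\partial u_1>0$ in our coordinates, and on the slice
$$\alpha\wedge d\alpha=-\tfrac\lambda2\,dQ\wedge d\omega\ne0\qquad\text{if }u_2\ne u_3\text{ and }\rho^2\ne(q-1)h^2 .$$

Fix a point satisfying these two conditions. Dilate this point and the curve $\Gamma$ by a large common factor, and reparametrize $\Gamma$ by arc length. Both conditions are preserved, and the range of $\Gamma'(0)\cdot\Gamma$ now contains $[0,1]$. Since $Q>0$ has degree $2$ and $\omega\cdot z$ has degree $2/q$, we also obtain
$$\varpi(z)=Q-\lambda\big(1-\tfrac2q\big)\,\omega\cdot z>0. \tag{9}$$
Let $\mathcal O$ be a neighborhood of this point in the dilated slice on which $\alpha$ is a contact form and (9) holds.

**Step 2. The embedding.**

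Take $u:M\to\mathcal O$ from Lemma 1. Define smooth functions $t_j:M\to I$ by $\Gamma'(0)\cdot\Gamma(t_j)=\phi_j$. For a map $\nu:M\to I^{n'}$ to be chosen, define $z:M\to\Omega\cap\Pi$ by
$$v=\big(u,\ \Gamma(t_1),\dots,\Gamma(t_l),\ \Gamma(\nu_1),\dots,\Gamma(\nu_{n'})\big),\qquad s=-v\cdot x_0 .$$
Let $x_j$ be $x_0$ plus the unit vector $\Gamma'(0)$ placed in the block of $t_j$. Then $v\cdot x_j+s=\phi_j$, which gives assertion 3.

The values of $h,r,s$ and $Q$ at $z(m)$ are their values at the point $u(m)$ of the slice. So the pullbacks of $\alpha,\vartheta,\varpi$ to $M$, and the function in (9), do not depend on $\nu$. We denote these pullbacks by the same letters. In particular, $\alpha(X)>0$. By (4) and the unit speed of $\Gamma$,
$$z^*g=g_0+a^{-2}\|d\nu\|_2^2,$$
where $g_0$ is the positive semidefinite pullback obtained for $\nu=0$.

Fix a smooth positive semidefinite form $g_\perp$ on $M$ whose kernel is $\mathbb RX$. For small $\varepsilon>0$, the 1-form
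$$\alpha_\varepsilon=\alpha+\varepsilon\big(d(\vartheta(X))-g_0(X,\cdot)\big)$$
is positive on $X$. Hence $g_\varepsilon=\alpha_\varepsilon\otimes\alpha_\varepsilon/\alpha_\varepsilon(X)+g_\perp$ is a Riemannian metric with $g_\varepsilon(X,\cdot)=\alpha_\varepsilon$. It converges to a Riemannian metric as $\varepsilon\to0$.

By Nash's theorem, we can choose an embedding $\nu$ with $\|d\nu\|_2^2=a^2g_\varepsilon/\varepsilon$. Then
$$z^*g\ge g_\varepsilon/\varepsilon,\qquad \varepsilon\,z^*g(X,\cdot)=\alpha+\varepsilon\,d(\vartheta(X)). \tag{10}$$
The value of $\varepsilon$ will be fixed in Step 4. We write $\mathcal M=z(M)$.

**Step 3. The potential.**

By (5), we have $F=\varepsilon Xz$ on $\mathcal M$ exactly when $\nabla G$ equals
$$\zeta:=\varepsilon K^{-1}Xz+\tfrac12\nabla Q+\lambda\omega$$
on $\mathcal M$. Using Euler's identity for $Q$, we compute on $M$
$$\zeta\cdot z=\varepsilon\vartheta(X)+Q+\lambda\,\omega\cdot z,\qquad \zeta\cdot dz=\varepsilon\,z^*g(X,\cdot)+\tfrac12dQ+\lambda\omega .$$
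The identity in (10) therefore says that
$$d(\zeta\cdot z)=\zeta\cdot dz. \tag{11}$$
This is what allows $\zeta$ to be the gradient of a function of degree $1$, as we now check.

The last block of $v(m)$ has constant norm, and $\nu$ is an embedding. So $m\mapsto z(m)/\|z(m)\|_2$ is an embedding. Let $\mathcal N_m$ be the $g$-orthogonal complement of $\mathbb Rz(m)\oplus T_{z(m)}\mathcal M$ in the full space of $z$. By the tubular neighborhood theorem on the sphere,
$$(\tau,m,\xi)\longmapsto(1+\tau)(z(m)+\xi),\qquad\tau>-1,\quad\xi\in\mathcal N_m\text{ small},$$
is a diffeomorphism onto an open cone in $\Omega$. Write $|\xi|$ for the length of $\xi$ in the metric $g$ at $z(m)$. For $\Lambda\ge0$, define
$$H_\Lambda=(1+\tau)\Big(\zeta(m)\cdot(z(m)+\xi)-\tfrac\Lambda2|\xi|^2\Big).$$
This function is homogeneous of degree $1$, and $\nabla H_\Lambda=\zeta$ on $\mathcal M$. The equality is immediate in the directions $\tau$ and $\xi$, and it is (11) in the direction $m$.

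Let $F_\Lambda$ be the field (5) with $H_\Lambda$ in place of $G$. Then $F_\Lambda=\varepsilon Xz$ on $\mathcal M$.

**Step 4. Attraction.**

Write $\operatorname{grad}=K\nabla$ and $V=\frac12(\tau^2+|\xi|^2)$. The parameter $\Lambda$ controls $\xi$, but homogeneity leaves no such freedom for $\tau$. We therefore treat $\tau$ first.

The quantities $K,\nabla Q,\nabla H_0,\omega$ have degrees $2-\frac2q$, $1$, $0$, $\frac2q-1$. At the point $(1+\tau)z(m)$, we thus have
$$F_0=(1+\tau)^{2-2/q}\Big[\varepsilon Xz-K\Big(\tfrac\tau2\nabla Q+\lambda\big((1+\tau)^{2/q-1}-1\big)\omega\Big)\Big],$$
where $K,\nabla Q,\omega$ are evaluated at $z(m)$. The gradient $\nabla\tau$ has degree $0$ and annihilates $Xz$. So, for $\xi=0$, the derivative of $\tau$ along $F_0$ is
$$-\gamma(m)\tau+O(\tau^2),\qquad\gamma=\varpi(\operatorname{grad}\tau).$$

On $\mathcal M$, the vector $\operatorname{grad}\tau$ is $g$-orthogonal to $\mathcal N_m$ and to $T\mathcal M$, and $d\tau(z)=1$. It is therefore a positive multiple of $z-dz(P)$, where $dz(P)$ is the $g$-orthogonal projection of $z$ onto $T\mathcal M$. The vector $P\in T_mM$ solves $z^*g(P,\cdot)=\vartheta$, so $P=O(\varepsilon)$ by the inequality in (10).

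Thus $\gamma$ has the sign of $\varpi(z)-\varpi(P)$. The first term is positive by (9) and does not depend on $\varepsilon$. The second is $O(\varepsilon)$. We now fix $\varepsilon$ so small that $\gamma>0$ on $M$, and we set $\gamma_0=\min\gamma$.

Let $\xi_i$ be the coordinates of $\xi$ in a local orthonormal frame of $\mathcal N$. Since $F_0$ is tangent to $\mathcal M$, the derivative of $\xi_i$ along $F_0$ is $O(|\tau|+|\xi|)$. Altogether, for a constant $C$ that does not depend on $\Lambda$,
$$dV(F_0)\le-\gamma_0\tau^2+C|\xi|\big(|\tau|+|\xi|\big)+O(V^{3/2}).$$

Next, $F_\Lambda-F_0=-\Lambda\sum_i\xi_i\operatorname{grad}\xi_i+O(V)$. On $\mathcal M$, the vectors $\operatorname{grad}\xi_i$ are the frame vectors themselves, and $d\tau$ vanishes on them. Hence
$$dV(F_\Lambda-F_0)=-\Lambda|\xi|^2+O(V^{3/2}).$$
With $\Lambda=C+C^2/(2\gamma_0)+\gamma_0/2$, Young's inequality gives $dV(F_\Lambda)\le-\gamma_0V+O(V^{3/2})$.

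**Step 5. The target.**

Apply Lemma 2 to $H_\Lambda$. For the resulting target, $F=F_\Lambda+O(V)$ near $\mathcal M$. So $F=\varepsilon Xz$ on $\mathcal M$, and in a neighborhood of $\mathcal M$,
$$dV(F)\le-\tfrac{\gamma_0}2V. \tag{12}$$
The function $V$ is comparable to the squared distance to $\mathcal M$. Let $\iota(m)$ be the positive balanced parameter with $Z(\iota(m))=z(m)$. Assertions 1 and 2 follow from the equivalence of (2) and (5). ∎

### A.4 The discrete algorithm

We prove Theorem 3. Step 2 below shows that the iterates stay within $O(\eta)$ of their balanced rescalings. After adjusting $\delta$, it is thus enough to prove the estimate for $z_j=Z(\theta_j)$.

Choose a compact sublevel set $\mathcal B=\{V\le V_0\}$ on which (12) holds. Take $V_0$ so small that every solution starting in $\mathcal B$ stays within $\delta/2$ of a solution on $\mathcal M$ up to time $T$. Let $U$ correspond to the interior of $\mathcal B$.

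Fix a compact neighborhood $\mathcal B'\subset\Omega$ of $\mathcal B$. Fix also a compact neighborhood $\mathcal K$, with positive weights, of the balanced parameters corresponding to $\mathcal B'$. Constants in $O(\cdot)$ may depend on the sample, but not on $\eta$, $j$, $\theta_0$ or the batch order.

**Step 1. The sample.** Let $L_i$ be the loss on example $i$, and let $\delta_1>0$. We claim that, if $\delta_0$ is small enough, there is $\delta_2>0$ such that, with probability tending to $1$,
$$\Big\|\frac1J\sum_{i=1}^J\nabla L_i(\theta^{(i)})-\nabla L(\theta)\Big\|\le\delta_1 \tag{13}$$
for all $\theta,\theta^{(1)},\dots,\theta^{(J)}\in\mathcal K$ with $\|\theta^{(i)}-\theta\|\le\delta_2$.

By Cauchy–Schwarz, $\|\mathbb E\nabla L_i-\nabla L\|\le\delta_1/4$ on $\mathcal K$ for small $\delta_0$. At each fixed parameter, $\nabla L_i$ is almost surely continuous, and it has an integrable bound on $\mathcal K$. By dominated convergence, each point of $\mathcal K$ is the center of a ball in $\mathcal K$ on which the oscillation of $\nabla L$ and the expected oscillation of $\nabla L_i$ are below $\delta_1/4$. Take a finite subcover, and let $\delta_2$ be so small that every ball of radius $\delta_2$ lies in one of its members. The law of large numbers, applied to the oscillations and to the values at the centers, gives (13). From now on, we fix a sample that satisfies (13).

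**Step 2. Buffer and imbalance.** Define the imbalance as the vector $\big(\log(c_k^{1/p}\|W_k\|_p)\big)_k$ minus its mean. Balancing hidden layer $k$ replaces coordinates $k$ and $k+1$ by their average. A cycle is thus a product of orthogonal projections with no common fixed vector of mean zero other than $0$. It contracts the imbalance by a fixed factor $\varrho<1$.

Let $C_g>0$ bound all batch gradients on $\mathcal K$, and let $C_\pi=2C_g/(1-\mu)$. As long as $z_j\in\mathcal B'$, we show by induction that $\|\pi_j\|\le C_\pi$ and that the imbalance is at most $C_b\eta$, for a suitable $C_b$ and small $\eta$.

These bounds imply $\theta_j\in\mathcal K$, so $\|\pi_j'\|\le C_\pi-C_g$. The gradient step changes the imbalance by at most $C'\eta$, with $C'$ independent of $C_b$. After the cycle, the imbalance is at most $\varrho(C_b+C')\eta$, which is at most $C_b\eta$ for large $C_b$. Finally, $\mathcal D_j=I+O(\eta)$, so $\|\pi_{j+1}\|\le C_\pi$ for small $\eta$.

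**Step 3. Momentum.** Let $e_j=Z'(\theta_j)\pi_j'$ and $e_{-1}=0$. Since rescaling preserves $Z$, Step 2 gives
$$z_{j+1}=z_j-\eta e_j+O(\eta^2),\qquad e_j=\mu e_{j-1}+Z'(\theta_j)\hat g_j+O(\eta).$$
The points $\hat z_j=z_j-\frac{\eta\mu}{1-\mu}e_{j-1}=z_j+O(\eta)$ therefore satisfy
$$\hat z_{j+1}=\hat z_j-\frac\eta{1-\mu}Z'(\theta_j)\hat g_j+O(\eta^2).$$

During an epoch, the parameters move by $O(\eta)$. By (13), the average of $-Z'(\theta_j)\hat g_j$ over an epoch differs from that of $F(z_j)$ by at most $C_3\delta_1+O(\eta)$, where $C_3$ does not depend on the sample. An incomplete epoch moves $z$ by $O(\eta)$. Summing, for $i\le N$,
$$\Big\|z_{j+i}-z_j-\frac\eta{1-\mu}\sum_{i'<i}F(z_{j+i'})\Big\|\le C_3T\delta_1+O(\eta).$$

**Step 4. Successive windows.** Suppose that $z_j\in\mathcal B$ and that all earlier iterates lie in $\mathcal B'$. By Grönwall's inequality, the next $N$ iterates stay within $C_4\delta_1+O(\eta)$ of the solution of (5) issued from $z_j$, as long as they remain in $\mathcal B'$. The constant $C_4$ does not depend on the sample.

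By (12), this solution stays in $\mathcal B$, and at time $T$ it lies in $\{V\le e^{-\gamma_0T/2}V_0\}$. Choose $\delta_1$ so that $2C_4\delta_1$ is smaller than each of the following:

- $\delta/2$;
- the distance from $\mathcal B$ to the complement of $\mathcal B'$;
- the distance from $\{V\le e^{-\gamma_0T/2}V_0\}$ to the complement of $\mathcal B$.

For small $\eta$, the iterates then remain in $\mathcal B'$ and stay within $\delta$ of a solution on $\mathcal M$. Moreover, $z_{j+N}\in\mathcal B$. Induction over $j=0,N,2N,\dots$ completes the proof. ∎
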